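# Resolution limit of the 1/N expansion for regular random graphs: a sharp threshold outside the band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz, Parisi and Leuzzi computed the $O(1/N)$ correction to the averaged resolvent of a uniformly random $c$-regular graph. For fixed $c\ge3$, we determine how far this expansion can be continued in the gaps $2\sqrt{c-1}<|\lambda|<c$, where their loop series diverges. Let $I$ be a compact interval in a gap, and let
$$\gamma(\lambda)=\log_{c-1}\frac{|\lambda|+\sqrt{\lambda^2-4(c-1)}}2 .$$
If $\theta<\min_I\gamma$, the expansion holds to all orders, uniformly for $\lambda\in I$ and regularizers $N^{-\theta}\le\eta\le1$. If $\theta>\min_I\gamma$, the accuracy is limited by a fixed power of $N$, whatever the number of terms and their coefficients. The threshold increases from $1/2$ to $1$ across each gap. In particular, for $\theta>1/2$ there is no expansion to all orders that is uniform in the energy.

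## I. Introduction

The eigenvalue distribution of a large random regular graph is described to leading order by the Kesten–McKay law. At finite $N$ one would like to improve this description by adding powers of $1/N$. Since the spectrum is discrete, such a series can only describe it at some resolution $\eta$. The quality of the expansion is therefore measured both by its order and by the smallest $\eta$ at which it remains valid.

Metz, Parisi and Leuzzi [1] obtained the first correction to the averaged resolvent with the replica method, and matched it with a theorem of Johnson [2] for analytic test functions. Their answer is a series over loops. In the gaps between the continuous band and $\pm c$, the series diverges. They sum it by the geometric formula and find no correction to the density there.

Later work produced expansions to all orders in related settings. For graphs built from random permutations, Chen, Garza-Vargas, Tropp and van Handel [3] expand the mean of a polynomial test function of degree $p$ in the parameter $p^\beta/N$, with $\beta=4$. This corresponds to resolution $N^{-1/\beta}$. The method was sharpened in [4], which reaches $\beta=2$ for the Gaussian ensembles and conjectures $\beta=3/2$ for them. Higher orders detect the outliers caused by the rare subgraphs that Friedman [5] called tangles, and Parraud [6] located these outliers at each order in the permutation model. For uniform simple graphs, full expansions are known for the number of graphs [7] and the singularity probability [8]. Random matrix statistics hold in that ensemble on the scale $N^{-2/3}$ at the edge [9] and $N^{-1}$ in the bulk [10]. One might thus expect a $1/N$ expansion to hold at every energy down to $N^{-2/3}$.

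Here we prove that it does not, and we find the exact resolution exponent throughout the gaps. A tangle creates a peak in the averaged spectrum at some energy $\lambda$. Loops of length close to $\log_{c-1}N$ that pass through the tangle broaden the peak to a width $N^{-\gamma(\lambda)}$. These peaks are dense in the gaps, and no polynomial in $1/N$ can resolve them. Conversely, we show that they are the only obstruction. To our knowledge neither bound was known. The proof uses Bordenave's moment estimates [11], the interpolation idea of [3], and a resampling of the boundary of a ball in the spirit of [12].

Section II states the result. Section III isolates the tangles of a graph and bounds the field that the rest of the graph exerts on them. Section IV proves the expansion above the threshold, and Section V proves its failure below. Section VI contains final remarks. Two probabilistic estimates are proved in the appendices.

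## II. The ensemble and the resolution threshold

Fix $c\ge3$, and put $q=c-1$ and $\lambda_b=2\sqrt q$. Throughout, $cN$ is even. Let $A$ be the adjacency matrix of a uniformly random simple $c$-regular graph on $N$ vertices, and let $\langle\cdots\rangle$ be the ensemble average. As in [1],
$$R^{(N)}(z)=\frac1N\langle\operatorname{Tr}G(z)\rangle,\qquad G(z)=(z-A)^{-1},\qquad z=\lambda-i\eta .$$

For $z$ outside the band $[-\lambda_b,\lambda_b]$, let $g=g(z)$ be the root of $qg^2-zg+1=0$ with $|g|<q^{-1/2}$. It is the resolvent at the root of the infinite $q$-ary tree. In the gaps $\lambda_b<|\lambda|<c$ we have
$$|g(\lambda)|=q^{-\gamma(\lambda)},\qquad \tfrac12<\gamma(\lambda)<1,\qquad |g(\lambda-i\eta)|\le|g(\lambda)| .$$

**Theorem 1.** *Let $I$ be a compact interval of positive length in one of the gaps, let $\gamma_I=\min_I\gamma$, and let $\theta>0$. For functions $R_0,\dots,R_K$ that do not depend on $N$, put*
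$$\mathcal E_N=\sup_{\lambda\in I,\ N^{-\theta}\le\eta\le1}\Big|R^{(N)}(z)-\sum_{k=0}^K\frac{R_k(z)}{N^k}\Big| .$$

*(a) If $\theta<\gamma_I$, there are functions $R_0,R_1,\dots$ such that, for every $D$, $\mathcal E_N=O(N^{-D})$ for all sufficiently large $K$.*

*(b) If $\theta>\gamma_I$, there is $D=D(c,I,\theta)$ such that $\limsup N^D\mathcal E_N=\infty$ for every $K$ and every choice of $R_0,\dots,R_K$.*

The functions in (a) are determined by the asymptotics at fixed $z$, so $R_1$ is the correction studied in [1]. The exponent $\theta=1/2$ works on every $I$, and no larger exponent does. This also limits the method of [3, 4] in our ensemble.

**Corollary 2.** *Suppose that for every $K$ there are $C_K$ and linear functionals $\nu_k$ such that*
$$\Big|\frac1N\langle\operatorname{Tr}h(A)\rangle-\sum_{k<K}\frac{\nu_k(h)}{N^k}\Big|\le C_K\Big(\frac{p^\beta}{N}\Big)^K\max_{[-c,c]}|h|$$
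*for all $N>c$, all $p\ge1$, and all polynomials $h$ of degree at most $p$. Then $\beta\ge2$.*

We work in the configuration model $\mathcal G$, a uniform pairing of $cN$ half-edges, with probability $\mathbb P$ and expectation $\mathbb E$. Conditioned on being simple, it is the ensemble above, and $\mathbb P(\text{simple})\to p_0=e^{-(c^2-1)/4}$ [13]. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. Constants $C$ may depend on all fixed parameters, but not on $N$ or $z$.

Fix a small $\delta>0$, and put
$$S_\delta=[-\lambda_b-\delta,\lambda_b+\delta]\cup[c-\delta,c+\delta],\qquad \Omega=\{|z|\le2c:\operatorname{dist}(z,S_\delta)\ge\delta\}.$$
A regular multigraph is *good* if all its eigenvalues, except one copy of $c$, have modulus at most $\lambda_b+\delta$. It is *$\ell$-tangle-free* if every ball of radius $\ell$ contains at most one cycle.

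**Lemma 3** (Bordenave). *For every $\kappa>0$, w.o.p. $\mathcal G$ is good or fails to be $\lfloor\kappa\ln N\rfloor$-tangle-free. Moreover, $\mathbb P(\mathcal G\text{ is not good})=O(N^{-1/2})$.*

*Proof.* Let $\ell=\lfloor\kappa\ln N\rfloor$. We may decrease $\kappa$ so that $q^\ell\le N^{1/8}$. Let $\mu$ be the second largest modulus of a non-backtracking eigenvalue. Proposition 8 of [11] defines random matrices $B_0,\dots,B_\ell$, there called $\underline B^{(\ell)}$ and $R_k^{(\ell)}$, such that on $\ell$-tangle-free graphs
$$\mu^\ell\le\|B_0\|+\frac1{cN}\sum_{k=1}^\ell\|B_k\| .$$
The trace computations in [11, §2.5] give, for suitable integers $h,h'$ of order $\ln N/\ln\ln N$,
$$\mathbb E\|B_0\|^{2h}\le(\ln N)^{Ch}q^{\ell h},\qquad \mathbb E\|B_k\|^{2h'}\le(\ln N)^{Ch'}q^{2\ell h'}\quad(k\ge1).$$
For every $\epsilon>0$, Markov's inequality shows that w.o.p. $\|B_0\|\le(1+\epsilon)^\ell q^{\ell/2}$ and $\|B_k\|\le(1+\epsilon)^\ell q^\ell$. On tangle-free graphs these bounds give $\mu\le(1+2\epsilon)\sqrt q$, and the Ihara–Bass formula proves the first claim. The second follows because tangle-freeness fails with probability $O(q^{4\ell}/N)$ [11, Lemma 9]. ∎

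We also use the polynomials
$$Q_j(x)=\frac{\bar z-x}{9c^2}\sum_{0\le i<j/2}\Big(1-\frac{(z-x)(\bar z-x)}{9c^2}\Big)^i,\qquad |z|\le2c ,$$
of degree at most $j$. For $x\in[-c,c]$ and some $\kappa=\kappa(c,\delta)>0$, they satisfy
$$|Q_j(x)|\le j,\qquad\text{and}\qquad \Big|Q_j(x)-\frac1{z-x}\Big|\le Ce^{-\kappa j}\quad\text{if }|z-x|\ge\delta. \tag{1}$$

## III. The defect and the fluctuations of its cavity field

### A. The defect

A *core* is a finite multigraph, possibly empty, with degrees between $2$ and $c$ and with no component that is a cycle. If it has $v$ vertices and $e$ edges, its *excess* is
$$\chi=e-v=\tfrac12\sum_u(\deg u-2).$$

The last expression shows that a proper subcore has smaller excess. Deleting an edge, and then pruning leaves, isolated vertices and cycle components, lowers the excess by exactly one. Hence any inclusion of cores can be refined into steps of excess one. A core of excess $k$ is a subdivision of a multigraph with at most $2k$ vertices and $3k$ edges, so it has at most $8^k$ subcores.

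Given an integer $r$, a *cluster* is a core that can be reached from the empty graph by an increasing chain of cores, adding at most $r$ edges at each step. Thus $e\le r\chi$. A union of clusters in $\mathcal G$ is a cluster. So $\mathcal G$ has a largest cluster $H^\circ$, which we call its *defect*.

Let $Z_k$ be the number of clusters of excess $k$. Then $Z_k>0$ exactly when $k\le\chi(H^\circ)$, and $H^\circ$ is the only cluster of excess $\chi(H^\circ)$.

The expected number of copies of a multigraph $H$ is
$$\frac{(N)_v\prod_u(c)_{\deg u}}{|\operatorname{Aut}H|\,(cN-1)(cN-3)\cdots(cN-2e+1)}, \tag{2}$$
where $(x)_k$ is the falling factorial and automorphisms act on half-edges. For a core with $O(\ln N)$ edges, this is at most $2q^eN^{-\chi}$. For fixed $k$ and $r=O(\ln N)$, it follows that
$$\mathbb P(\chi(H^\circ)\ge k)\le\mathbb EZ_k\le C_kr^{3k}(q^r/N)^k. \tag{3}$$

### B. The cavity field

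Let $H$ be a finite multigraph with degrees at most $c$. A vertex $u$ has $c-\deg u$ *free* half-edges. Attaching an infinite $q$-ary branch to each of them gives the $c$-regular *completion* $\widehat H$. Put
$$M_H(z)=z-A_H-g\,\Theta_H,\qquad \Theta_H=\operatorname{diag}(c-\deg u).$$
Then $M_H^{-1}$ is the restriction to $H$ of the resolvent of $\widehat H$. Outside the band, the spectrum of $\widehat H$ is the zero set of $\det M_H$.

For $H\subset\mathcal G$, let $A^{\rm out}$ and $G^{\rm out}$ be the adjacency matrix and resolvent after deleting the vertices of $H$. Let $U$ be the block of $A$ joining the remaining vertices to $H$, and define
$$\Delta(z)=U^TG^{\rm out}(z)U-g\,\Theta_H .$$
If $H$ is induced, the Schur complement formula gives
$$\det(z-A)=\det(z-A^{\rm out})\det(M_H-\Delta), \tag{4}$$
$$\operatorname{Tr}G=\operatorname{Tr}G^{\rm out}+\operatorname{Tr}\big[(M_H-\Delta)^{-1}\big(1+U^T(G^{\rm out})^2U\big)\big]. \tag{5}$$

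To estimate $\Delta$, let $T$ be the ball of radius $s\ge0$ around $H$ in $\widehat H$. If necessary, add one adjacent vertex, by a fixed rule, so that $T$ has an even number $2m$ of free half-edges. Condition on a specified copy of $T$, including its half-edges, being an induced subgraph of $\mathcal G$. Delete $T$ and join the $2m$ dangling half-edges in pairs, in a fixed order.

This gives a regular multigraph $\mathcal G'$ on $N'=N-v(T)$ vertices, with $m$ marked oriented edges. The operation is a bijection. Therefore $\mathcal G'$ is a configuration model, and the marked edges are a uniform sample without replacement.

Let $X$ be the list of their $2m$ endpoints, and let $\sigma$ exchange the two endpoints of each marked edge. With $G'$ the resolvent of $\mathcal G'$, put
$$\Gamma=(g^{-1}-\sigma)^{-1},\qquad E=G'|_X-\Gamma .$$
Here $\Gamma$ is the value that $G'|_X$ would have if the marked edges lay in $m$ disjoint regular trees. We call the marked edges *$j$-separated* if their neighbourhoods of radius $j$ induce disjoint trees.

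For a free half-edge $a$ of $H$, let $o_a$ be the root of its branch. Define a vector $u_a$ on $X$ by $u_a(x)=g^{d(x)}$ if $x$ lies in that branch, and $u_a(x)=0$ otherwise. Here $d(x)\in\{s+1,s+2\}$ is the distance from $H$ in $\widehat H$. Put $\phi_a=\Gamma^{-1}u_a$, so that $\|\phi_a\|_\infty\le C|g|^s$ on $\Omega$.

**Lemma 4.** *Suppose that $\mathcal G'$ is good and the marked edges are $j$-separated, with $j\ge j_0(c,\delta)$. Then the spectrum of $A^{\rm out}$ lies in $S_{2\delta}$. For $z\in\Omega$, we have $\|\Delta\|\le C\|E\|\le C'e^{-\kappa j}$ and*
$$\big|G^{\rm out}_{o_ao_b}-g\delta_{ab}-\phi_a^TE\phi_b\big|\le C\|E\phi_a\|\,\|E\phi_b\|. \tag{6}$$
*The constants do not depend on $H$ or $s$.*

*Proof.* The matrix $Q_j(A')|_X$ has its tree value, so (1) bounds $\|E\|$.

Let $F$ be the forest obtained from $T$ by deleting the vertices of $H$. We obtain $A^{\rm out}$ from the disjoint union of $\mathcal G'$ and $F$ by deleting the marked edges and reattaching $F$. This is a perturbation $\mathcal V$ of bounded norm, supported on $X\cup F$. Restrict all resolvents to that set.

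If $\mathcal G'$ is replaced by $m$ regular trees, the same perturbation produces the branches of $\widehat H$. Let $\mathcal K_0$ and $\mathcal R_0$ be the resolvents before and after the perturbation in this reference system. Both have norm at most $1/\delta$, and $(1-\mathcal K_0\mathcal V)^{-1}=1+\mathcal R_0\mathcal V$. The actual unperturbed resolvent is $\mathcal K=\mathcal K_0+E$. With $\mathcal T=\mathcal V+\mathcal V\mathcal R_0\mathcal V$, we have
$$1-\mathcal V\mathcal K=(1-\mathcal V\mathcal K_0)(1-\mathcal TE).$$
For large $j_0$ this is invertible, so $\Omega$ contains no eigenvalue of $A^{\rm out}$. The resolvent identity gives
$$G^{\rm out}-\mathcal R_0=(1+\mathcal R_0\mathcal V)\,E(1-\mathcal TE)^{-1}(1+\mathcal V\mathcal R_0).$$
This bounds $\Delta$, since $(\mathcal R_0)_{o_ao_b}=g\delta_{ab}$.

The column of $\mathcal R_0$ at $o_a$ restricts to $u_a$ on $X$. As $\mathcal R_0=\mathcal K_0(1+\mathcal V\mathcal R_0)$, the corresponding column of $1+\mathcal V\mathcal R_0$ restricts to $\phi_a$. Expanding $(1-\mathcal TE)^{-1}$ once gives (6). ∎

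The next estimates are proved in Appendix A.

**Lemma 5.** *Let $\mathcal G'$ be a configuration model on $N'$ vertices with $m$ uniformly marked edges. The following hold uniformly in $z\in\Omega$.*

*(i) If $m$ is bounded, then $\mathbb E[\|E\|\mathbf 1_{\rm good}]\le C/\sqrt{N'}$.*

*(ii) Let $m\le\sqrt{N'}/\ln N'$ and $\epsilon>0$, and let $\phi,\phi'$ be deterministic vectors with entries bounded by one. Then w.o.p.*
$$\big(|\phi^TE\phi'|+\|E\phi\|\big)\mathbf 1_{\rm good}\le (N')^\epsilon .$$

We can now bound the field acting on the defect.

**Proposition 6.** *Fix $\alpha\in(0,1)$, $k_0$ and $\epsilon>0$. Let $N_0\le N\le N_0^4$, $r=\lfloor\alpha\log_qN_0\rfloor$ and $z\in\Omega$. W.o.p., if $\chi(H^\circ)<k_0$, then $H=H^\circ$ is induced, the spectrum of $A^{\rm out}$ lies in $S_{2\delta}$, and*
$$\sup_\Omega\|\Delta\|=o(1),\qquad \|\Delta(z)\|\le N_0^\epsilon|g(z)|^r .$$

*Proof.* By maximality of $H$, the subgraph induced on its neighbourhood of radius $\lfloor r/2\rfloor-1$ is the same as in $\widehat H$. Indeed, an additional edge, together with shortest paths from its endpoints to $H$, would enlarge the cluster.

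Take $s=\lfloor(1-\epsilon')r/2\rfloor$ with $\epsilon'>0$ small, and construct $\mathcal G'$. Its marked edges are $j$-separated for $j=\lfloor r/2\rfloor-s-3$, which is of order $\ln N$.

The graph $\mathcal G'$ is $\lfloor j/5\rfloor$-tangle-free. Otherwise it contains a connected core with at most $j$ edges. By separation this core has no marked edge, so it lies in $\mathcal G$ and enlarges the cluster $H$.

Now condition on any specified induced copy of $T$. By Lemma 3, w.o.p. $\mathcal G'$ is good if it is tangle-free. Also $m\le Crq^{r/2}$, so Lemma 5(ii) applies to the vectors $\phi_a/(C|g|^s)$. There are $O(r^2)$ pairs $a,b$. Outside an event of conditional probability $O(N^{-D})$, Lemma 4 therefore gives all the conclusions whenever $H=H^\circ$. In particular, it gives
$$\|\Delta(z)\|\le N_0^{\epsilon/2}|g|^{2s}\le N_0^\epsilon|g|^r ,$$
provided that $\epsilon'$ is small enough.

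Each copy of $H$ extends to at most one $T$. Summing over all copies multiplies the failure probability by at most $\sum_{k<k_0}\mathbb EZ_k=O(1)$. ∎

## IV. The expansion above the threshold

We prove Theorem 1(a), and may assume $\theta\ge1/2$. Choose $\theta',\alpha,\epsilon$ with
$$\theta<\theta'<\theta'+2\epsilon<\alpha\gamma_I,\qquad \alpha<1,$$
and choose $\delta$ with $\operatorname{dist}(I,S_{2\delta})\ge\delta$. In this section, $\lambda\in I$ and $N_0^{-\theta'}\le\eta\le1$. Since $\|M_H^{-1}\|\le1/\eta$, on the event of Proposition 6 we have
$$\|M_H^{-1}\Delta\|\le CN_0^{-\epsilon}. \tag{7}$$

A *statistic of degree $p$* is a linear combination of counts of subgraphs with at most $p$ vertices and $p$ edges. Its coefficients do not depend on $N$. A product of statistics is a statistic, and the degrees add.

The resolvent at this resolution cannot be approximated by a polynomial in $A$ of logarithmic degree. The point of the next lemma is that a statistic of logarithmic degree suffices. Put
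$$F_N(z)=N^{-1}\mathbb E[\operatorname{Tr}G(z)\mathbf 1_{\rm simple}].$$

**Lemma 7.** *For every $D$ there is a statistic $\mathcal P$, depending on $z$ and $N_0$, of degree $p\le C\ln N_0$, such that*
$$|F_N(z)-N^{-1}\mathbb E\mathcal P|\le CN_0^{-D}\qquad(N_0\le N\le N_0^4).$$
*With $\mathcal P$ held fixed, $\mathbb E\mathcal P=O(N)$ as $N\to\infty$.*

*Proof.* By (3), choose $k_0$ with $\mathbb EZ_{k_0}\le N_0^{-D-1}$. For a cluster $H$ of excess less than $k_0$, define $\mathcal P_H$ from the right side of (5) by two replacements:

- replace $G^{\rm out}$ everywhere, including inside $\Delta$, by $Q_j(A^{\rm out})$, with $j=\lceil C\ln N_0\rceil$;
- replace $(M_H-\Delta)^{-1}$ by a fixed number of terms of the series $\sum_i(M_H^{-1}\Delta)^iM_H^{-1}$.

By (1) and (7), these choices can be made so that $|\mathcal P_{H^\circ}-\operatorname{Tr}G|\le NN_0^{-D}$ on the event of Proposition 6. On every graph, (1) gives $|\mathcal P_H|\le NN_0^{C_1}$ for some $C_1$.

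The sum of $\mathcal P_H$ over clusters of a given excess is a weighted count of clusters together with boundedly many walks of length $O(\ln N_0)$. It is thus a statistic of degree $O(\ln N_0)$. Moreover,
$$\sum_{k<k_0}\mathbf 1\{Z_{k+1}=0\}\sum_{\chi(H)=k}\mathcal P_H=\mathcal P_{H^\circ}\mathbf 1\{\chi(H^\circ)<k_0\}, \tag{8}$$
where the inner sum runs over clusters. As $\|G\|\le N_0$, this approximates $\operatorname{Tr}G$ in mean to within $CNN_0^{-D}$.

It remains to remove the indicators. Let $\pi_J(y)=\prod_{i=1}^J(1-y/i)$. For integers $0\le y\le J$, it equals $\mathbf 1\{y=0\}$. For integers $y>J$, its modulus is $\binom{y-1}{J}$. Replace $\mathbf 1\{Z_{k+1}=0\}$ in (8) by $\pi_J(Z_{k+1})$. With $Z=Z_0+\dots+Z_{k_0}$, the error is at most $NN_0^{C_1}Z^{J+1}\mathbf 1\{Z>J\}$.

We have $Z\le8^{\chi(H^\circ)}$. We also have $Z\le N_0^{C}$ on every graph, because $Z$ counts subgraphs with at most $k_0$ components and $k_0r$ edges in a graph of bounded degree. Hence, for any $k$,
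$$\mathbb E[Z^{J+1}\mathbf 1\{Z>J\}]\le8^{k(J+1)}\mathbb P(\chi(H^\circ)>\log_8J)+N_0^{C(J+1)}\mathbb P(\chi(H^\circ)>k).$$
By (3), choosing first $J$ and then $k$ as large constants makes this $O(N_0^{-D-C_1})$. The resulting statistic is bounded by $NN_0^C$.

Finally, let $Z'$ count the vertices that carry a loop or a multiple edge. By inclusion–exclusion, it is a statistic of bounded degree. If $Z'\ge2ck$, there are $k$ vertex-disjoint loops or double edges. The expected number of such families is at most $C^k/k!$. Therefore, for $J'=\lceil\ln N_0\rceil$,
$$\mathbb E|\pi_{J'}(Z')-\mathbf 1_{\rm simple}|\le\mathbb E[2^{Z'}\mathbf 1\{Z'>J'\}]$$
is smaller than every power of $1/N_0$. Multiplying our statistic by $\pi_{J'}(Z')$ gives $\mathcal P$.

For fixed $\mathcal P$, we have $|\mathcal P|\le CN(1+Z)^C(1+Z')^C$. With $r$ fixed, $Z$ and $Z'$ have bounded moments as $N\to\infty$. This proves the last claim. ∎

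By (2), $N^{-1}\mathbb E\mathcal P=\Phi_{N_0}(1/N)$, where
$$\Phi_{N_0}(x)=\frac{P(x)}{\prod_{i=1}^p(1-(2i-1)x/c)} \tag{9}$$
and $P$ is a polynomial of degree at most $p+1$. Negative powers of $x$ are excluded by the last claim of Lemma 7.

We now interpolate as in [3]. Let $\Phi$ have the form (9), and suppose that $|\Phi(1/N)|\le b$ for the admissible $N\in[L,L^2]$, where $L\ge N_0$. Every point of $[0,1/L]$ is within $O(L^{-2})$ of such a point $1/N$. The Markov brothers' inequality gives $\max|P'|\le Cp^2L\max|P|$ on that interval. It follows first that $\max|P|\le Cb$, and then that
$$|\Phi^{(k)}(x)|\le C_kb\,(p^2L)^k\qquad(0\le x\le1/L). \tag{10}$$

Apply (10) to $\Phi_{N_0}-\Phi_{N_1}$, with $N_0\le N_1=L\le N_0^2$. This gives
$$|\Phi_{N_0}^{(k)}(0)-\Phi_{N_1}^{(k)}(0)|\le CN_0^{3k-D}.$$
For $D>3k$, the Taylor coefficients $\Phi_{N_0}^{(k)}(0)/k!$ therefore converge as $N_0\to\infty$ to a limit $a_k(z)$, at rate $O(N_0^{3k-D})$. The same comparison shows that $a_k$ does not depend on $D$ or on the choice of $\mathcal P$.

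Given $N$, take $N_0=\lceil N^{\theta/\theta'}\rceil$. Then $N_0\le N\le N_0^4$, and $\eta\ge N^{-\theta}$ implies $\eta\ge N_0^{-\theta'}$. Apply (10) to $\Phi_{N_0}$, with $L=N_0$ and $b=CN_0$. Take $D$ large in terms of $K$. For any fixed $0<\tau<1-\theta/\theta'$, Taylor's theorem gives
$$F_N=\sum_{k\le K}\frac{a_k}{N^k}+O(N^{1-\tau(K+1)}),\qquad \frac{|a_k|}{N^k}=O(N^{1-\tau k}).$$

The same argument, with $\operatorname{Tr}G$ replaced by $N$, shows that $\mathbb P(\text{simple})$ has an asymptotic series in $1/N$. Its leading term is $p_0>0$. Dividing the two series proves Theorem 1(a), with $\mathcal E_N=O(N^{1-\tau(K+1)})$. ∎

## V. The loop series at a level and the failure of the expansion

### A. The levels

A *level* of a simple core $H$ is a zero of $\det M_H$ in one of the gaps. For a level $\lambda_*$, let $\chi_*$ be the least excess of a simple core having that level. Let $\mathcal H_*$ be the set of isomorphism classes of simple cores of excess $\chi_*$ that have it.

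We call $\lambda_*$ *open* if, for some $H\in\mathcal H_*$, some vector in $\ker M_H(\lambda_*)$ is nonzero at a vertex with a free half-edge.

**Lemma 8.** *(i) The set $\mathcal H_*$ is finite. The levels of all other simple cores of excess at most $\chi_*$ stay at a positive distance from $\lambda_*$.*

*(ii) The open levels are dense in both gaps.*

*Proof.* (i) Each core has finitely many levels. So if the claim fails, there are infinitely many distinct simple cores of excess at most $\chi_*$ with levels tending to $\lambda_*$. Pass to a subsequence in which they are subdivisions of one multigraph, and each subdivided path has constant length or length tending to infinity. At least one length diverges.

Inside a path, a null vector satisfies
$$(g+g^{-1})\psi(i)=\psi(i-1)+\psi(i+1). \tag{11}$$
Since $|g+g^{-1}|>2$, the maximum of $|\psi|$ is attained at a vertex of degree at least three. Normalize this maximum to one and take a pointwise limit around these vertices. A bounded solution of (11) on a half-line is $g^i\psi(0)$, so in the limit each long path acts like a free half-edge.

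Thus $\lambda_*$ is an eigenvalue of the completion of the graph with its long paths removed. Pruning a leaf does not change a completion, and the completions of trees and cycles have no spectrum outside the band. So $\lambda_*$ is a level of a proper subcore, contradicting the minimality of $\chi_*$.

(ii) The first step is an interpolation through graphs of large girth, in the spirit of Alon and Wei [14]. Let $I'=(a,a')$ with $\lambda_b<a<a'<c$. Take a bipartite $c$-regular graph of girth greater than $2j$, and delete its edges one at a time. The norm of the adjacency operator of the completion goes from $c$ to $\lambda_b$.

While this norm is at least $a$, it is an eigenvalue. Its unit eigenvector satisfies
$$\psi(u)^2a^{2j}\le(A^{2j})_{uu}\le\lambda_b^{2j},$$
because closed walks of length $2j$ are counted as on the tree. Using $\psi$ as a trial vector shows that one deletion lowers the norm by at most $2(\lambda_b/a)^{2j}$. For large $j$, the norm therefore visits $I'$.

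After pruning, we have a connected bipartite simple core $H$ whose completion has norm $\mu\in I'$. The matrix $M_H(\lambda)$ is positive definite for $\lambda>\mu$. By the Perron–Frobenius theorem, $M_H(\mu)$ has a positive null vector. Since $\mu<c$, some vertex $u$ has a free half-edge.

Join the vertices $u$ in two copies of $H$ by a path of length $L$. This gives a core of excess $2\chi(H)+1$. By (11), its symmetric null vectors correspond to those of
$$M_H(\lambda)-\frac{g^{L-1}(1-g^2)}{1+g^L}\,e_ue_u^T .$$
This matrix has a negative eigenvalue at $\lambda=\mu$. At any fixed $\lambda>\mu$, it is positive definite for large $L$. We obtain levels $\mu_L>\mu$ with $\mu_L\to\mu$. So $I'$ contains infinitely many levels with $\chi_*\le k=2\chi(H)+1$. By bipartiteness, so does $-I'$.

If such a level is not open, it has a null vector supported on vertices of degree $c$. There are at most $2k$ of these, so the level is an eigenvalue of a simple graph on at most $2k$ vertices. This excludes only finitely many values. ∎

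### B. The shape of a peak

Fix a level $\lambda_*$, and write $g=g(\lambda_*)$ and $\gamma_*=\gamma(\lambda_*)$. For $t>0$, consider the centred loop series
$$\xi(t)=\sum_{j\in\mathbb Z}g^j(\Pi_j-\mathbb E\Pi_j),\qquad \Pi_j\ \text{independent Poisson of mean}\ \frac{tq^{j-1}}{2c}. \tag{12}$$
Its part with $j\ge0$ converges in $L^2$, because $qg^2<1$. Its part with $j<0$ converges in $L^1$, because $q|g|>1$. Also $\xi(t)\to0$ in probability as $t\to0$.

For $H\in\mathcal H_*$, let the columns of a real matrix $\Psi$ be a basis of $\ker M_H(\lambda_*)$, normalized by $\Psi^TM_H'(\lambda_*)\Psi=1$. This is possible because $M_H'=1-g'\Theta_H$ is positive definite. For a free half-edge $a$, let $\psi_a^T$ be the row of $\Psi$ at its vertex. With independent copies $\xi_{ab}$ of (12), indexed by ordered pairs of free half-edges, put
$$Y_H(t)=(g^{-1}-g)\sum_{a,b}\xi_{ab}(t)\,(\psi_a\psi_b^T+\psi_b\psi_a^T),\qquad w_H=\frac{\prod_u(c)_{\deg u}}{c^{e(H)}|\operatorname{Aut}H|}.$$

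**Proposition 9.** *Let $N,n\to\infty$ with $q^n/N\to t\in(0,\infty)$. For continuous compactly supported $f$, the eigenvalues $\lambda_i$ of $A$ satisfy*
$$N^{\chi_*}\Big\langle\sum_if\Big(\frac{\lambda_i-\lambda_*}{g^n}\Big)\Big\rangle\longrightarrow\Lambda_f(t):=\sum_{H\in\mathcal H_*}w_H\,\mathbb E\operatorname{Tr}f(Y_H(t)).$$

*Proof.* Write $\Xi$ for the sum over $i$. Choose $\varrho\in(|g|,q^{-1/2})$ so close to $q^{-1/2}$ that
$$N^{-1/2}(|g|/\varrho)^{1.1\log_qN}=o(N^{-\gamma_*}). \tag{13}$$
This is possible because $\gamma_*>1/2$. Choose $\delta$ so that $\Omega$ contains both a disc around $\lambda_*$ and the ellipse $|g(z)|=\varrho$.

*Reduction to one core.* Apply Proposition 6 with $N_0=N$ and $\alpha<1/(\chi_*+1)$, taking $k_0$ so that $\mathbb EZ_{k_0}\le N^{-\chi_*-2}$. The exceptional graphs contribute $o(N^{-\chi_*})$ to $\mathbb E|\Xi|$. On the others, $A^{\rm out}$ has no eigenvalue near $\lambda_*$. Interlacing then gives $|\Xi|\le Cv(H^\circ)=O(\ln N)$. By (3), the graphs with $\chi(H^\circ)>\chi_*$ also contribute $o(N^{-\chi_*})$.

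Suppose that $\mathcal G$ is simple, $\chi(H^\circ)\le\chi_*$ and $\Xi\ne0$. By (4), the matrix $M_{H^\circ}-\Delta$ is singular at a point $\lambda_*+o(1)$. Since $\|\Delta\|=o(1)$, the core $H^\circ$ has a level $\lambda_*+o(1)$. Lemma 8(i) forces $H^\circ\in\mathcal H_*$, and then $\Xi$ is bounded.

Conversely, a copy of $H\in\mathcal H_*$ that is not the defect lies in a cluster of excess $\chi_*+1$. The expected number of such copies is $O(\mathbb EZ_{\chi_*+1})=o(N^{-\chi_*})$. By (2), the expected number of all copies of $H$ is $(w_H+o(1))N^{-\chi_*}$.

It is therefore enough to condition on one copy of $H$ and prove the following: $\Xi$ converges in law to $\operatorname{Tr}f(Y_H(t))$, and is asymptotically independent of simplicity, whose probability tends to $p_0$.

*The loop series.* Construct $\mathcal G'$ with $s=0$, which is possible with probability $1-O(1/N)$. Now $m$ is bounded. With probability tending to one, $\mathcal G'$ is good and the marked edges are $j$-separated for any fixed $j$.

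For $x,y\in X$, let $W_L(x,y)$ count the non-backtracking walks of length $L\ge1$ from $x$ to $y$ in $\mathcal G'$ whose first and last edges are unmarked. Put $W_0=0$. For the moment let $g=g(z)$ vary, and set $\mathcal W(g)=\sum_Lg^LW_L$.

For large $|z|$, the matrix $(g^{-1}-g)G'(z)$ is the generating function of all non-backtracking walks. Removing an initial or final marked edge from each walk gives
$$E=\frac{(1+g\sigma)\,\mathcal W\,(1+g\sigma)}{g^{-1}-g},\qquad \phi_a^TE\phi_b=(g^{-1}-g)\,u_a^T\mathcal Wu_b. \tag{14}$$
This identity continues $\mathcal W$ meromorphically. If $\mathcal G'$ is good, its only pole in $|g|\le\varrho$ comes from the eigenvalue $c$. The contribution of that eigenvalue to each entry of $\mathcal W$ is $[N'(1+g)(1-qg)]^{-1}$. Hence
$$\mathcal W_{xy}(g)-\frac{q}{cN'(1-qg)}=\sum_{L\ge0}g^L\Big(W_L(x,y)-\frac{q^{L+1}}{cN'}\Big) \tag{15}$$
is analytic in that disc, and the series converges there.

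By Lemma 5(i) and Cauchy's formula, the $L$-th coefficient has mean modulus at most $CN^{-1/2}\varrho^{-L}$ on the event that $\mathcal G'$ is good and the points of $X$ are distinct. Return to $g=g(\lambda_*)$, and put $r_1=\lfloor0.55\log_qN\rfloor$. By (13), the terms with $L>2r_1$ sum to $o(|g|^n)$ in probability. The term subtracted on the left of (15) is $O(1/N)=o(|g|^n)$.

Appendix B shows that, up to $o(1)$ in total variation,
$$\big(W_L(x,y)\big)_{L\le2r_1}=\big(\Pi_L(x,y)+\Pi_L(y,x)\big)_{L\le2r_1}, \tag{16}$$
where the $\Pi_L(x,y)$ are independent Poisson variables of mean $q^{L+1}/(2cN')$. It also shows that these counts are asymptotically independent of simplicity, whose probability tends to $p_0$.

Group the terms of $u_a^T\mathcal Wu_b$ according to $L+d(x)+d(y)=n+j$. In each branch, $\sum_xq^{1-d(x)}=1$. The Poisson variable for the ordered pair $(a,b)$ thus has mean $q^{n+j-1}/(2cN')$, which tends to $tq^{j-1}/(2c)$. The two bounds that make (12) converge control the tails uniformly in $N$. Consequently, jointly in $a$ and $b$,
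$$g^{-n}u_a^T\mathcal Wu_b\Rightarrow\xi_{ab}(t)+\xi_{ba}(t).$$
By Lemma 5(i), the error in (6) is $O(1/N)$ in probability. So (14) shows that $g^{-n}\Delta(\lambda_*)$ is tight and
$$g^{-n}\Psi^T\Delta(\lambda_*)\Psi\Rightarrow Y_H(t).$$

*The eigenvalues.* By Lemma 4, $\Delta$ is analytic and tends to zero in probability on a disc around $\lambda_*$. The same then holds for its derivative on a smaller disc. For $z=\lambda_*+g^n\zeta$, locally uniformly in $\zeta$ and in probability,
$$M_H(z)-\Delta(z)=M_H(\lambda_*)+g^n\big[\zeta M_H'(\lambda_*)-g^{-n}\Delta(\lambda_*)+o(1)\big].$$
Take the Schur complement onto $\ker M_H(\lambda_*)$. After a deterministic nonzero normalization, the determinant becomes
$$\det\big(\zeta-g^{-n}\Psi^T\Delta(\lambda_*)\Psi\big)+o(1).$$
Hurwitz's theorem and (4) give $\Xi\Rightarrow\operatorname{Tr}f(Y_H(t))$. ∎

### C. The lower bound

Let $\theta>\gamma_I$. By Lemma 8(ii), the interior of $I$ contains an open level $\lambda_*$ with $\gamma_*<\theta$. We prove that for every such level, every $K$ and every choice of coefficients,
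$$\limsup_{N\to\infty}N^{\chi_*+1-\gamma_*}\,\mathcal E_N>0. \tag{17}$$
This implies Theorem 1(b), with $D=\chi_*+1$.

Suppose that (17) fails. Choose a smooth compactly supported $f$ with $0\le f\le1$ and $f(x)=1$ only at $x=0$. Fix distinct $t_0,\dots,t_{K+1}>0$, and choose admissible $N_i$ with $q^n/N_i\to t_i$. The divided-difference weights
$$\omega_i=\prod_{j\ne i}(q^n/N_i-q^n/N_j)^{-1}$$
converge as $n\to\infty$, and they annihilate polynomials of degree $K$ in $1/N$. Fix $\theta'\in(\gamma_*,\theta)$. Uniformly for $\lambda\in I$ and $q^{-n\theta'}\le|\eta|\le1$, we obtain
$$\sum_i\omega_iR^{(N_i)}(z)=o\big(q^{-n(\chi_*+1-\gamma_*)}\big). \tag{18}$$
Negative $\eta$ are covered by complex conjugation.

Let $\tilde f$ be a compactly supported almost analytic extension of $f$, so that $\bar\partial\tilde f$ vanishes to infinite order on the real axis. Put $\tilde f_n(z)=\tilde f((z-\lambda_*)/g^n)$. The Helffer–Sjöstrand formula reads
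$$\frac1N\Big\langle\sum_j\tilde f_n(\lambda_j)\Big\rangle=-\frac1\pi\int\bar\partial\tilde f_n(z)\,R^{(N)}(z)\,d^2z .$$
Since $|R^{(N)}|\le1/|\eta|$ and $\theta'>\gamma_*$, the region $|\eta|<q^{-n\theta'}$ contributes less than every power of $q^{-n}$. Also $\int|\bar\partial\tilde f_n|\,d^2z\le Cq^{-n\gamma_*}$.

Integrate (18) against $\bar\partial\tilde f_n$, multiply by $q^{n(\chi_*+1)}$, and apply Proposition 9. The result is
$$\sum_{i=0}^{K+1}\frac{t_i^{\chi_*+1}\Lambda_f(t_i)}{\prod_{j\ne i}(t_i-t_j)}=0 .$$
As the $t_i$ are arbitrary, $t^{\chi_*+1}\Lambda_f(t)$ is a polynomial. But $\Lambda_f$ is bounded on $(0,\infty)$, so it must be constant.

As $t\to0$, we have $\Lambda_f(t)\to\sum_Hw_H\dim\ker M_H(\lambda_*)$. Since $\lambda_*$ is open, some $Y_H(1)$ has an independent nonconstant summand, and so is nonzero with positive probability. Therefore $\Lambda_f(1)$ is strictly smaller than that limit. This contradiction proves (17). ∎

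**Example.** Let $c=3$, and let $H$ be $K_4$ with one edge removed, which has excess one. For a null vector that is constant on the vertices of each degree, the equation $M_H\psi=0$ reduces to $2g^3+g^2=1$. This gives an open level with
$$g\approx0.6573,\qquad \lambda_*\approx2.8360,\qquad \gamma_*\approx0.6054 .$$
On an interval around this level and at resolution $N^{-0.61}$, no polynomial in $1/N$ approximates $R^{(N)}$ with error $O(N^{-1.4})$. In particular, the formula of [1] cannot be made accurate to $O(N^{-2})$ there by adding further terms.

**Proof of Corollary 2.** Using $K$ fixed values of $N$ in the assumed inequality shows that each $\nu_k$ grows at most polynomially on the Chebyshev polynomials of $[-c,c]$. The $j$-th Chebyshev coefficient of $(z-x)^{-1}$ is at most $C\eta^{-1}e^{-\eta j/C}$. Summing over $j$ gives an expansion of $R^{(N)}$ with error $O(\eta^{-2}(N\eta^\beta)^{-K})$.

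We may assume $\beta>0$. If $\beta<2$, choose $1/2<\theta<1/\beta$ and an interval $I$ with $\gamma_I<\theta$. For large $K$, this contradicts Theorem 1(b). ∎

## VI. Final remarks

In the gaps, the threshold for the $1/N$ expansion is $\eta=N^{-\gamma(\lambda)}$, up to arbitrarily small changes in the exponent. Its origin can be read from the loop series of [1]. There the sum $\sum_Lq^Lg^L$ diverges, while $\sum_Lq^Lg^{2L}$ converges. Equation (15) justifies summing the mean by the geometric formula. What this summation omits is the fluctuation (12), which comes from the shortest loops that are typically present at a given site. Their length is about $\log_qN$, so they displace a level by about $N^{-\gamma}$.

The series (12) is semistable: $\xi(qt)$ has the law of $g^{-1}\xi(t)$. The rescaled peak therefore depends periodically on $\ln N$. This periodicity has the same source as the one known for distances in configuration models [15].

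We have not treated the critical value $\theta=\gamma_I$, and Theorem 1(a) does not cover the band or its edges. It would be interesting to know whether every $\theta<1/2$ works uniformly on the real axis, and whether the bound $\beta\ge2$ in Corollary 2 is attained.

## Appendix A: Proof of Lemma 5

We write $N$ for the number of vertices. Let $E_{ij}$ be the $2\times2$ block of $E$ belonging to the marked edges $i$ and $j$. For an oriented edge $e$, let $d(e)$ be the difference between the $2\times2$ block of the resolvent on its endpoints and the tree value. Thus $E_{ii}=d(e_i)$.

*Part (i).* On a good graph, each row of the resolvent has $\ell^2$ norm at most $1/\delta$. By Cauchy–Schwarz,
$$\mathbb E[\|E_{ij}\|\mathbf 1_{\rm good}]\le CN^{-1/2}\qquad(i\ne j).$$
It remains to bound $a_N=\sup_{z\in\Omega}\mathbb E[\|d(e)\|\mathbf 1_{\rm good}]$ for a uniform oriented edge $e$. Clearly $a_N\le C$.

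Apply the construction of Section III B to $H=e$, with a large constant $s$, so that $m=q^{s+1}$. Let $E$ now refer to the resulting graph on $N'=N-O(1)$ vertices. Take a constant $j$ that is large in terms of $s$. Except with probability $O(N^{-1/2})$, the construction is possible, that graph is good, and its marked edges are $j$-separated.

On this event, Lemma 4 makes $\sum_{i,k}\|E_{ik}\|$ as small as we wish. We have $d(e)=(M_H-\Delta)^{-1}-M_H^{-1}$, so (6) gives
$$\|d(e)\|\le C|g|^{2s}\sum_{i,k}\|E_{ik}\|,$$
with $C$ independent of $s$. Taking expectations,
$$a_N\le C\big(q\sup\nolimits_\Omega|g|^2\big)^s a_{N'}+C_sN^{-1/2}.$$
As $q\sup_\Omega|g|^2<1$, we can choose $s$ so that the coefficient of $a_{N'}$ is at most $1/2$. Iterating $\lceil\log_2N\rceil$ times gives $a_N=O(N^{-1/2})$.

*Part (ii).* We first show that w.o.p. a good graph satisfies
$$\sum_e\|d(e)\|\le CN^{1/2}\ln N. \tag{A1}$$
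Choose a smooth compactly supported $h$ that equals $(z-x)^{-1}$ on $S_\delta$, with $\int(1+|t|)|\hat h(t)|\,dt\le C$. Let $\Sigma$ be the sum in (A1) with $h(A)$ in place of the resolvent. The two sums agree on good graphs. By part (i) and Lemma 3, $\mathbb E\Sigma=O(N^{1/2})$.

Switching two edges changes $A$ by $O(1)$ in trace norm. By Duhamel's formula, it also changes $h(A)$ by $O(1)$ in trace norm. Since degrees are bounded, it changes $\Sigma$ by $O(1)$. The martingale inequality for pairings [16, Theorem 2.19] then gives
$$\mathbb P(|\Sigma-\mathbb E\Sigma|\ge y)\le2e^{-y^2/(CN)},$$
which proves (A1).

Fix a good graph satisfying (A1). Independent uniform oriented edges $e_1,\dots,e_m$ are distinct, as unoriented edges, with probability $1-o(1)$. At the cost of a factor two, we may therefore treat the marked edges as independent. We claim that, for every $k$, the moments $\mathbb E|\phi^TE\phi'|^{2k}$ and $\mathbb E\|E\phi\|^{2k}$ are bounded.

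Expand either moment into products of $2k$ entries of $E$ and $\bar E$, and group the terms by the equalities among the indices in $\{1,\dots,m\}$. Each pattern is a multigraph whose vertices are the distinct indices. The expectation factorizes over its components.

A component with one vertex carries at least one entry of $d$. After summing over its index, (A1) bounds its contribution by $CmN^{-1/2}\ln N=O(1)$.

In a component with $v\ge2$ vertices, each edge carries a $cN\times cN$ matrix, indexed by oriented edges, of bounded operator norm. Loops carry diagonal matrices. Mingo and Speicher [17] bound the sum over all labellings of such a connected multigraph by $(cN)^{\mathfrak r}$ times the product of the norms. Here $\mathfrak r=1$ if there is no bridge. Otherwise $\mathfrak r$ is half the number of leaves in the tree of two-edge-connected components. In both cases $\mathfrak r\le v/2$. The component therefore contributes at most
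$$Cm^v(cN)^{-v}(cN)^{v/2}=O(1).$$
This proves the claim, and Markov's inequality completes the proof. ∎

## Appendix B: The Poisson law of the loops

We prove (16). Reveal the marked edges of $\mathcal G'$. Their endpoints are distinct with probability $1-o(1)$. The other $q$ half-edges at each root $x\in X$ form generation $0$.

Pair half-edges in breadth-first order, through generation $r_1-1$. When a half-edge of generation $i$ is paired to a new vertex, the other $q$ half-edges at that vertex join generation $i+1$. Any other pairing is a *collision*. Its partner belongs to generation $i$ or $i+1$. It produces a walk between two roots, of length $2i+1$ or $2i+2$, together with the reversed walk.

Index the steps by the half-edges of the ideal forest in which no collision occurs. A step is idle if its half-edge is missing or already paired. There are $O(N^{0.55})$ steps, and each has conditional collision probability $O(N^{-0.45})$.

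Put $r_0=\lfloor0.45\log_qN\rfloor$. With probability $1-o(1)$, no collision occurs before generation $r_0$, and there are at most $N^{0.15}$ collisions in total. Stop the process if either condition fails.

Call an ideal half-edge *affected* if it is within forest distance $2(r_1-r_0)$ of a half-edge that has already collided. There are $O(N^{0.35})$ affected half-edges, and they include all those lost through collisions. The probability that some collision involves an affected half-edge, or joins two half-edges within that distance of each other, is
$$O(N^{0.35}N^{0.55}/N)=o(1).$$

Every walk counted by $W_L$ with $L\le2r_1$ uses only revealed edges, and must cross a collision edge. It makes at least $r_0$ steps before its first crossing and after its last. Two crossings would thus give two distinct collided half-edges within forest distance $2(r_1-r_0)$, which we have just excluded. So the counts $W_L$ are exactly the counts of collisions, classified by length and pair of roots.

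At a step that is not idle, the probability of each class is the number of available partners in that class, divided by $cN'-O(N^{0.55})$. The numerator differs from its deterministic value in the ideal forest by $O(N^{0.35})$. There are $O(N^{0.35})$ idle steps. We can therefore couple the process, step by step, to independent trials having the ideal numerators and the denominator $cN'$, with failure probability $O(N^{-0.1})$. Replacing these trials by Poisson variables costs a further $O(N^{0.55}N^{-0.9})$.

For two distinct roots, the ideal numerators for length $L$ sum to $q^{L+1}$. Indeed, generation $i$ has $q^{i+1}$ half-edges for each root. Each pair of these contributes once to $L=2i+1$. It contributes $q$ times to $L=2i+2$, through the children of its earlier member.

For equal roots, the sum is $\frac12q^{L+1}-O(q^{L/2})$, and each collision produces two walks. Dropping the error terms changes the Poisson means by a total of $O(N^{-0.45})$. This proves (16).

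Finally, $\mathcal G'$ has $O(1)$ loops and double edges on average. The probability that one of them lies within distance $r_1+1$ of the uniformly marked edges is $O(q^{r_1}/N)=o(1)$. Given the exploration, the remaining pairing is uniform, and $N-o(N)$ vertices are untouched. The usual factorial moment computation [13] shows that the number of loops and double edges among these vertices tends to a Poisson variable of mean $(c^2-1)/4$. Since $T$ is simple, the conditional probability that $\mathcal G$ is simple tends to $p_0$ in probability. This gives the asserted independence. ∎
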